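\documentclass{llncs}
\usepackage{amsmath,amssymb,times}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\gS}{\mathfrak{S}}
\newcommand{\gF}{\mathfrak{F}}
\newcommand{\Zed}{\mathbb{Z}}
\newcommand{\In}{\mathit{In}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Limits of Infinite Model Building\\ for Parameterized Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lisitsa verifies parameterized systems by finding finite countermodels of a
first-order encoding over monoids, and suggests building infinite ones. We ask
whether every safe system has a countermodel in which formulae can be
evaluated. For the encodings of guarded linear arrays, and of length-preserving
string rewriting with regular initial and bad sets, we find the exact boundary.
Every safe system has a computable countermodel with decidable universal
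theory, but for some safe systems of either kind every countermodel has an
undecidable $\exists\forall$-theory. The main example is an explicit rewriting
system on seven letters whose reachable set is a deterministic one-counter
language. It has no automatic, Presburger or semialgebraic countermodel, under
either the rewriting or the transducer encoding. It does have a Presburger
countermodel under an encoding without associativity. We also show that the
Peterson protocol, on which Lisitsa's search failed, has a Presburger
countermodel and no finite one.
\end{abstract}

\section{Introduction}

Safety of parameterized systems is undecidable, so a verification method is
judged by the class of safe systems it can handle. In the method of
Lisitsa~\cite{L10}, configurations are products in a monoid, a formula $\Phi$
describes the reachable ones, and a formula $\Psi$ says that a bad one is
reachable. Any model of $\Phi\land\neg\Psi$, called a \emph{countermodel},
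proves safety. Finite countermodels amount to regular inductive invariants. The
conclusion of~\cite{L10} suggests going further by building infinite models.

An infinite model is of use only if formulae can be evaluated in it. The
classical requirement is an algorithm for evaluating clauses~\cite{FL,CLP}.
Representations by automata or by linear arithmetic~\cite{Pel,EPS} give more,
namely a decidable first-order theory. This leads to the following question.

\begin{quote}
\emph{Does every safe system have a countermodel in which formulae can be
evaluated, if the representation may be chosen freely for each system?}
\end{quote}

\noindent
Undecidability of safety does not answer it. It shows that each enumerable
family of checkable models misses some safe system, which might still be
handled by another family. Nor is a computable model hard to find: when
transitions preserve length, the least model is computable. The difficulty lies
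in the quantifiers.

We answer the question for \emph{balanced encodings}, defined in
Section~\ref{sec:enc}. They include the encoding of guarded linear arrays
in~\cite{L10} and its analogue for length-preserving string rewriting with
regular initial and bad sets.

\begin{itemize}
\item For clauses the answer is yes. Every safe balanced encoding has a
computable countermodel with decidable universal theory
(Theorem~\ref{th:clause}). This is an existence theorem and does not give a
test for safety.
\item With one quantifier alternation the answer is no, already for guarded
arrays (Theorem~\ref{th:array}).
\item The answer is no even for a system with a very simple correctness proof.
We give a rewriting system whose reachable set is accepted by a deterministic
one-counter automaton, and all of whose countermodels have undecidable
$\exists\forall$-theory (Theorem~\ref{th:main}). The same holds under the
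transducer encoding of~\cite{L10} (Theorem~\ref{th:rmc}).
\end{itemize}

\noindent
The last item is the main result. It says that the passage from regular
invariants to finite models has no analogue for one-counter invariants and
decidable models. Two positive results locate the cause. Invariants given by
deterministic automata whose counters are tested only at the end of the word do
yield Presburger countermodels (Theorem~\ref{th:parikh}). And our one-counter
system has a Presburger countermodel under an encoding without associativity,
although this change of encoding makes no difference to the existence of finite
countermodels (subsection~\ref{sec:cut}).

Section~\ref{sec:case} is a case study that settles an unfinished experiment
of~\cite{L10}. Section~\ref{sec:comp} contains the completeness results and
their limit for arrays, and Section~\ref{sec:beyond} the one-counter system.
Section~\ref{sec:rel} covers related work and Section~\ref{sec:con} concludes.

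\subsection{Preliminaries}\label{sec:pre}

We work in first-order logic with equality. The \emph{universal theory} of a
structure is the set of universal sentences true in it. It is decidable iff
clauses can be evaluated, iff the existential theory is decidable. The
\emph{$\exists\forall$-theory} is defined likewise for the prefix
$\exists^*\forall^*$. A \emph{Presburger structure} is one definable in
$(\Zed,+,<)$. Two disjoint sets are \emph{inseparable} if no decidable set
contains one and avoids the other. There are inseparable recursively enumerable
sets.

Our negative results all use the same observation. Let $\Theta$ be a finite set
of sentences and let $A,B$ be inseparable. Suppose that $\theta_n$ is a
computable sequence of $\exists\forall$-sentences, true in all models of
$\Theta$ for $n\in A$ and false in all of them for $n\in B$. Then no model of
$\Theta$ has a decidable $\exists\forall$-theory. In particular no model is
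automatic, over finite or infinite words or trees~\cite{BG}. Moreover, no model
is interpretable, even with parameters, in a structure with decidable theory
such as $(\Zed,+,<)$ or the real field. Indeed, the sentences ``some parameters
define a model of $\Theta\land\theta_n$'' would then separate $A$ from $B$.

\section{Parameterized systems and their encodings}\label{sec:enc}

Configurations are words over a finite alphabet $\Sigma$. The vocabulary has
constants $\Sigma\cup\{e\}$, a binary operation written as juxtaposition, a
unary predicate $R$, and unary \emph{auxiliary} predicates $P,P',\ldots$ A
\emph{balanced encoding} $\Theta$ consists of the monoid axioms, with unit $e$,
and finitely many universally closed clauses of the forms

\begin{itemize}
\item[] (E1)\quad $P(e)$, or $P(x)\rightarrow P'(xc)$ with $c\in\Sigma$;
\item[] (E2)\quad $P(x)\rightarrow R(x)$;
\item[] (E3)\quad $R(u)\land\gamma\rightarrow R(v)$;
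\item[] (E4)\quad $\neg(R(u)\land\gamma)$.
\end{itemize}

\noindent
Here $u,v$ are words in letters and variables, and $\gamma$ is a conjunction of
auxiliary atoms $P(x)$ with $x$ a variable of $u$. In (E3) the words $u$ and
$v$ have the same length, and each variable occurs equally often in both. The
clauses (E4) express $\neg\Psi$, so a countermodel is just a model of $\Theta$.

The \emph{standard structure} $\gS$ is $\Sigma^*$ with the least predicates
satisfying (E1)--(E3). Its auxiliary predicates are regular, since (E1)
describes a finite automaton. Its predicate $R$, the reachable set, is
decidable, since (E3) preserves length. The encoding is \emph{safe} if $\gS$
satisfies (E4). This holds iff there is a countermodel, because $\gS$ maps
homomorphically into every countermodel. A language $L$ is an \emph{inductive
invariant} if $\gS$ becomes a model of $\Theta$ when $R$ is interpreted by $L$.

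A \emph{guarded array} has a finite set $\Sigma$ of local states and rules
$q\to q'$ that change one letter of a configuration. A rule may have a guard
$\forall J$ or $\exists J$, with $J\subseteq\Sigma$, ranging over the processes
to the left, to the right, or on both sides. The initial set is $q_0^*$. A
configuration is bad if it contains one of finitely many given scattered
subwords. The encoding in~\cite[Sect.~4.1]{L10} has auxiliary predicates $\In$
for $q_0^*$ and $P^J$ for $J^*$, and clauses such as
\[
R(xqy)\land P^J(x)\land P^J(y)\rightarrow R(xq'y).
\]
It expresses existential guards by premises $x=zpw$ or $y=zpw$ with $p\in J$.
Substituting these premises away gives a logically equivalent balanced
encoding.

A length-preserving rewriting rule $l\to r$ is encoded by
$R(xly)\rightarrow R(xry)$. Regular conditions on $x$ and $y$, and regular
initial and bad sets, are expressed with one auxiliary predicate for each state
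of an automaton. The result is again balanced.

\section{Case study}\label{sec:case}

We first show that infinite models are needed for an example in~\cite{L10}
itself. Following Fisman and Pnueli~\cite{FP}, that paper describes Peterson's
mutual exclusion protocol (there spelled Paterson) by the rules
\[
\begin{array}{ll@{\qquad}ll}
1. & x01y\to x10y\quad(x\in0^*), & 3. & x001y\to x010y,\\
2. & x101y\to x110y\quad(y\in1^*), & 4. & x0\to0x.
\end{array}
\]
The initial words are $0^n1^n$, and the bad words are those ending in $00$. The
encoding is as above, except that (E2) is replaced by $R(e)$ and
$R(x)\rightarrow R(0x1)$. The search in~\cite{L10} succeeded only after rule~3
was removed.

\begin{proposition}
This encoding has no finite countermodel, but it has a Presburger countermodel.
\end{proposition}

\pf In a finite monoid $0^n=0^{n+p}$ for some $n,p\ge1$, so $R(0^{n+p}1^n)$
holds. Rule~1 rewrites this word to $10^{n+p}1^{n-1}$, and rule~3 rewrites that
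to $1(01)^{n-1}0^{p+1}$, which is bad.

For the second claim, let the \emph{height} of a word be its number of zeros
minus its number of ones. Map a word to $(h,m)$, where $h$ is its height and
$m$ is the least height of a prefix. This is a homomorphism onto the bicyclic
monoid
\[
\{(h,m)\in\Zed^2\mid m\le\min(0,h)\},\qquad
(h,m)(h',m')=(h+h',\min(m,h+m')).
\]
Interpret the two guards by the images of $0^*$ and $1^*$, which are given by
$m=0$ and $m=h$. Interpret $R$ by $h=0\land m\ge-1$. It suffices to check the
clauses on words. Rules 1--3 each change the height of just one prefix. In a
word of height $0$ its new height is, respectively, $|x|-1$, $|y|-1$, and the
height of $x$. Rule~4 and the step from $x$ to $0x1$ keep the total height and
raise the prefixes of $x$ by one. So all of them preserve $R$. Finally, if
$x00$ has height $0$ then $x$ has height $-2$, so $R(x00)$ is false. \eop

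\section{Completeness and its limit}\label{sec:comp}

\subsection{Relative completeness}

A \emph{deterministic Parikh automaton}~\cite{KR} is a complete deterministic
finite automaton whose transitions carry weights in $\Zed^k$. It accepts a word
if the last state and the total weight satisfy a given Presburger condition.
The monoid construction of~\cite{L10} extends to these automata.

\begin{theorem}[relative completeness]\label{th:parikh}
If a balanced encoding has an inductive invariant accepted by a deterministic
Parikh automaton, then it has a Presburger countermodel. If the invariant is
regular, the countermodel can be taken finite.
\end{theorem}

\pf After taking a product, we may assume that the last state also determines
membership in each auxiliary predicate of $\gS$. Let $Q$ be the set of states.
Let $h(w)$ list, for every $q\in Q$, the last state and the weight of the run
on $w$ from $q$. Then $h(uv)$ is a Presburger function of $h(u)$ and $h(v)$.
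The set $h(\Sigma^*)$ is semilinear, by Parikh's theorem applied to the paths
of the automaton on $Q^Q$ that performs all these runs at once. So
$h(\Sigma^*)$ is a Presburger monoid, and it is finite if $k=0$. Membership of
$w$ in the invariant, and in each auxiliary predicate, is a Presburger property
of $h(w)$. Interpret the predicates by these properties. Every instance of a
clause lifts to an instance on words with the same truth values, and therefore
holds. \eop

\subsection{Completeness for clause evaluation}

The existential theory of $\gS$ contains reachability questions about
arbitrarily long configurations. To avoid them we add nonstandard elements,
which serve as witnesses whether or not standard witnesses exist. We use the
theorem of Makanin and Schulz~\cite{Mak,Sch}: it is decidable whether a finite
system of word equations has a solution in $\Sigma^*$ with each variable in a
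given regular language.

\begin{theorem}[clause evaluation]\label{th:clause}
Every safe balanced encoding has a computable countermodel whose universal
theory is decidable.
\end{theorem}

\noindent
Fix a safe balanced encoding. Call a countermodel $\gM$ \emph{anchored} if

\begin{itemize}
\item[(a)] $\gS$ is an induced substructure of $\gM$, and every factor in $\gM$
of an element of $\Sigma^*$ lies in $\Sigma^*$;
\item[(b)] there is a monoid homomorphism $\rho:\gM\to\Sigma^*$ that fixes
$\Sigma^*$, sends only $e$ to $e$, and preserves every auxiliary predicate.
\end{itemize}

\noindent
The map $\rho$ is not required to preserve $R$.

\begin{lemma}\label{lem:anchor}
It is decidable whether an existential sentence holds in some anchored
countermodel. If it does, a computable such countermodel, with a computable
$\rho$, can be found effectively.
\end{lemma}

\pf It suffices to treat a conjunction $\varphi$ of literals.

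\emph{Normalization.} Branch over which variables equal $e$. Erase those, and
add $x\ne e$ for the others. While some equation has a word $w\in\Sigma^*$ on
one side and contains a variable on the other, branch over the factors of $w$
as values of that variable and substitute. Evaluate literals without variables
in $\gS$, dropping the true ones and abandoning the branch if one is false.
By~(a), these steps preserve satisfiability in each anchored countermodel. So
we may assume that every literal contains a variable, that every equation has
variables on both sides, and that $\varphi$ includes $x\ne e$ for each $x$ in
its set $X$ of variables.

\emph{The candidate model.} Test whether the equations and the positive
auxiliary atoms of $\varphi$ have a solution in $\gS$ with all variables
nonempty. If not, $\varphi$ has no anchored model, by~(b). Otherwise find such
a solution $\rho$. Let $\gF$ be the monoid generated by $\Sigma\cup X$ subject
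to the equations of $\varphi$, with the least predicates that contain the
positive atoms of $\varphi$ and satisfy (E1)--(E3). Then $\rho$ extends to a
homomorphism $\gF\to\Sigma^*$. It preserves auxiliary predicates, by induction
on derivations.

Call $|\rho(m)|$ the \emph{weight} of $m$. There are finitely many words of
each weight, and the equations preserve weight. Hence equality in $\gF$ is
decidable. In an instance of (E1)--(E3), the values of the variables and the
arguments of the premises weigh no more than the argument of the conclusion.
Hence the predicates can be computed up to any given weight by a finite
saturation, and $\gF$ is computable.

No equation applies to a word of $\Sigma^*$. So $\Sigma^*$ embeds in $\gF$ and
is closed under factors. If the conclusion of an instance of (E1)--(E3) has its
argument in $\Sigma^*$, the whole instance therefore lies in $\Sigma^*$. No
atom of $\varphi$ has its argument there. Thus $\gF$ satisfies (a) and (b).

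\emph{Checking (E4).} Follow a derivation of an $R$-atom of $\gF$ backwards
through its $R$-premises. It begins either at (E2) or at an atom of $\varphi$.
In the first case $\rho$ maps the atom to a true atom of $\gS$. It cannot then
take part in a violation of (E4), because the encoding is safe. In the second
case its weight is that of an atom of $\varphi$. So only finitely many
instances of (E4) need to be checked.

Accept if $\gF$ satisfies (E4) and the negative literals of $\varphi$. In that
case $\gF$ is the required countermodel. Conversely, suppose that $\varphi$ is
satisfied in an anchored $\gM$. The satisfying assignment induces a
homomorphism $\gF\to\gM$ preserving all predicates. So $\gF$ satisfies (E4) and
the negative literals, and we accept. \eop

\noindent{\bf Proof of Theorem~\ref{th:clause}.}
Run Lemma~\ref{lem:anchor} on all existential sentences, and let
$(\gF_i,\rho_i)$ be the resulting computable list of models. The domain of
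$\gM$ is the union of the $\gF_i$, disjoint except for $\Sigma^*$, together
with a new element $\hat w$ for each $w\in\Sigma^+$. Let $\rho$ extend all the
$\rho_i$, with $\rho(\hat w)=w$. If $x$ and $y$ lie in a common $\gF_i$,
multiply them there. Otherwise put $xy=\hat w$, where $w=\rho(x)\rho(y)$. Each
predicate is the union of its interpretations in the $\gF_i$.

By~(a), a product lies in $\gF_i$ iff both factors do. Also $\rho$ respects
products. So if $x,y,z$ lie in no common $\gF_i$, both $(xy)z$ and $x(yz)$
equal $\hat w$ with $w=\rho(x)\rho(y)\rho(z)$. Hence $\gM$ is a monoid, and
each $\gF_i$ is an induced substructure closed under factors. In each clause
with premises, the first premise contains all the variables. An instance with
true premises thus lies within one $\gF_i$, where the clause holds.

So $\gM$ is a computable anchored countermodel containing every $\gF_i$. An
existential sentence holds in $\gM$ iff it holds in some anchored countermodel,
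and this is decidable by Lemma~\ref{lem:anchor}. \eop

\subsection{One alternation is too many}

\begin{theorem}\label{th:array}
There is a safe guarded array such that every countermodel of its encoding has
an undecidable $\exists\forall$-theory.
\end{theorem}

\pf Let $A,B$ be inseparable recursively enumerable sets. Take a
nondeterministic counter machine with initial location $\ell_0$ that works in
two consecutive stages. Starting with zero counters, the first stage can reach
the location $\mathit{mid}$ with exactly the values $(n,0,\ldots,0)$,
$n\in A$. Starting at $\mathit{mid}$ with $(n,0,\ldots,0)$, the second stage
reaches $\mathit{err}$ iff $n\in B$.

We simulate it in the usual way, with all guards ranging over both sides.
Counter $j$ is the number of processes in state $c_j$. Let
$\Pi=\{q_0,c_1,c_2,\ldots\}$. The rule $\forall\{q_0\}:q_0\to\ell_0$ elects a
controller. A zero test is a rule $\forall(\Pi\setminus\{c_j\}):\ell\to\ell'$.
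An increment or decrement $t$ from $\ell$ to $\ell'$ must move one process from
some $p\in\Pi$ to some $p'\in\Pi$. It has three new states and the rules
\[
\begin{array}{c}
\ell\to t_1,\qquad \forall(\Pi\cup\{t_1\}):p\to t_2,\qquad
\exists\{t_2\}:t_1\to t_3,\\[2pt]
\exists\{t_3\}:t_2\to p',\qquad \forall\Pi:t_3\to\ell'.
\end{array}
\]
If the first step is not the election, the array deadlocks at once. Otherwise
there is exactly one controller, and the guards force these five rules to fire
in order, once each. So the array simulates exactly the runs of the machine for
which it has enough processes. Let the bad words be those containing
$\mathit{err}$. The array is safe because $A\cap B=\emptyset$.

Put $G(x):=\In(x)\land\bigwedge_J P^J(x)$. Every universal guard allows $q_0$,
so $G(q_0^k)$ holds in every countermodel. Also, if $G(x)$ and $R(xu)$ hold and
the array can go from $u$ to $v$, then $R(xv)$ holds. Let
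\[
\theta_n:=\exists y\,\forall x\,\bigl(G(y)\land yq_0=q_0y\land
(G(x)\rightarrow R(x\,y\,c_1^n\,\mathit{mid}))\bigr).
\]
Suppose $n\in A$. As the rules ignore the order of the processes,
$q_0^kc_1^n\mathit{mid}$ is reachable for some $k$. Then $y=q_0^k$ witnesses
$\theta_n$. Suppose $n\in B$. Then a bad word is reachable from
$q_0^kc_1^n\mathit{mid}$ for some $k$. If $y$ witnessed $\theta_n$, taking
$x=q_0^k$ and commuting would give $R(y\,q_0^kc_1^n\mathit{mid})$. Together
with $G(y)$ this violates (E4). The observation of subsection~\ref{sec:pre}
applies. \eop

\section{Beyond regular invariants}\label{sec:beyond}

The array of Theorem~\ref{th:array} runs arbitrary computations, so one might
blame the complexity of its invariants. We now obtain the same conclusion for a
system whose reachable set is accepted with one counter.

\subsection{The system}

Let $Y=\Zed\cup\{1',2',\ldots\}$, viewed as a tree: the line $\Zed$, with the
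ray $1',2',\ldots$ attached at $1$. The alphabet is
$\Sigma=\{a,\bar a,b,\bar b,s,d,\#\}$, where $\#$ is called the \emph{blank}.
Letters act on $Y$ from the right by partial injections:

\begin{itemize}
\item $a$ adds $1$ on $\Zed$ and fixes the primed points;
\item $b$ shifts $\cdots\mapsto2'\mapsto1'\mapsto1\mapsto2\mapsto\cdots$ and
fixes the integers $n\le0$;
\item $\bar a$ and $\bar b$ are the inverses of $a$ and $b$;
\item $s$ exchanges $1$ and $2$ and fixes all other points;
\item $d$ is undefined at $1$ and fixes all other points;
\item $\#$ is the identity.
\end{itemize}

\noindent
Write $a^{-1}$ for $\bar a$, and put $s_i=a^{1-i}sa^{i-1}$ for $i\in\Zed$ and
$d_0=ad\bar a$. Then $s_i$ exchanges $i$ and $i+1$, and $d_0$ is the identity
with $0$ removed from its domain. The following fifteen identities hold for the
action, as one checks directly.

\begin{itemize}
\item[] (I1)\quad $a\bar a=e$,\; $\bar aa=e$,\; $b\bar b=e$,\; $\bar bb=e$,\;
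$ss=e$;
\item[] (I2)\quad $ab=bas$;
\item[] (I3)\quad $\bar asa=\bar bsb$;
\item[] (I4)\quad $s_0ss_0=ss_0s$;
\item[] (I5)\quad $uv=vu$ for $u\in\{s_{-1},d_0\}$ and $v\in\{b,s\}$;
\item[] (I6)\quad $dd=d$,\; $s_0d_0s_0=d$,\; $dd_0=d_0d$.
\end{itemize}

\noindent
The system $\mathcal H$ has the following \emph{local rules}, applicable in any
context:

\begin{itemize}
\item each identity in both directions, with its shorter side padded by blanks;
\item $c\#\to\#c$ and $\#c\to c\#$ for $c\in\Sigma$;
\item $d\to\#$.
\end{itemize}

\noindent
Let $K$ be the set of words that lie in $a^*\cup\bar a^*\cup a\bar b^*$ after
blanks are deleted. These words spell the shortest paths from $0$ in $Y$. The
\emph{guarded rules} are $xcy\to xc'y$ for $c,c'\in\Sigma$, under the condition
that $x\in K$ and that $0\cdot xc$ and $0\cdot xc'$ are defined and equal. This
is a regular condition on $x$, since on each ray it is the same for all points
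at distance at least $3$ from $0$. The guarded rules serve only to give the
reachable set a simple description.

The initial set is $J^*$, where $J=\{b,\bar b,s,d,\#\}$. The bad set is
$ad\,\Sigma^*$.

\begin{proposition}\label{prop:reach}
The reachable set of $\mathcal H$ is $L=\{w\mid 0\cdot w=0\}$. It is a
deterministic one-counter language and contains no bad word.
\end{proposition}

\pf Where it is defined, a letter moves a point by at most one edge. So an
automaton can follow $0\cdot w$, keeping the ray in its control and the
distance in its counter. The letters of $J$ fix $0$. For each local rule
$l\to r$, the map $r$ extends the map $l$. Guarded rules do not change
$0\cdot w$. Hence all reachable words lie in $L$. No bad word does, as
$0\cdot ad$ is undefined.

Conversely, let $w=xcy\in L$ with $x\in K$. If $c$ fixes $0\cdot x$ or moves it
away from $0$, a guarded rule replaces $c$ by a letter $c'$ with $xc'\in K$. If
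$c$ moves it towards $0$, replace $c$ by the inverse of the last nonblank
letter of $x$. Then move blanks and turn the two letters into blanks by~(I1).
In both cases the prefix of length $|x|+1$ now lies in $K$. Repeating this
rewrites $w$ to a word of $K\cap L=\#^*$. All these steps are reversible, so
$w$ is reachable. \eop

Let $\Theta_0$ consist of the monoid axioms and the clauses
\[
\begin{array}{c}
\In(e),\qquad \In(x)\rightarrow\In(xc)\ \ (c\in J),\qquad
\In(x)\rightarrow R(x),\\[2pt]
R(xly)\rightarrow R(xry)\ \ (l\to r\text{ a local rule}),\qquad \neg R(ady).
\end{array}
\]
Adding the clauses for the guarded rules gives the balanced encoding
$\Theta_{\mathcal H}$. It is safe by Proposition~\ref{prop:reach}.

\begin{theorem}[no decidable countermodel]\label{th:main}
Every model of $\Theta_0$, and hence every countermodel for
$\Theta_{\mathcal H}$, has an undecidable $\exists\forall$-theory. None is
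automatic or interpretable, even with parameters, in a structure with decidable
theory.
\end{theorem}

\noindent
The idea is that single words can represent arbitrary finite sets and
permutations, and the local rules can derive all the relations between them
that we need. A countermodel must respect these derivations in every context,
standard or not. It therefore contains a finite safety certificate for each
counter machine that halts and rejects, and it contains none for a machine that
accepts.

\subsection{Finite sets and permutations}

Let $N$ be the monoid with generators $\Sigma\setminus\{\#\}$ and relations
(I1)--(I6). For words without blanks write $u\Rightarrow v$ if $v$ is obtained
from $u$ by applying identities and deleting letters $d$. This is also a
preorder on $N$, compatible with multiplication.

\begin{lemma}[padding]\label{lem:pad}
Let $u\Rightarrow v$. If $u'$ and $v'$ are obtained from $u$ and $v$ by
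inserting blanks, and have the same sufficiently large length, then $u'$
rewrites to $v'$ by local rules.
\end{lemma}

\pf Take the length to be at least that of every word in a derivation of
$u\Rightarrow v$. Follow the derivation, moving blanks to where they are
needed. \eop

For $X=\{0,\ldots,n\}$ with $n\ge1$, let $W_X$ be the monoid of pairs
$(D,\sigma)$, where $D\subseteq X$ and $\sigma$ is a permutation of $X$ acting
on the right. Its product is
\[
(D,\sigma)(E,\tau)=(D\cap E\sigma^{-1},\,\sigma\tau).
\]
Put $(D,\sigma)\le(E,\tau)$ if $D\subseteq E$ and $\sigma=\tau$.

\begin{lemma}\label{lem:table}
There is a homomorphism $f:W_X\to N$ such that
\begin{itemize}
\item[(i)] $g\le g'$ implies $f(g)\Rightarrow f(g')$;
\item[(ii)] $f(\{0\},1)$ is represented by a word over $J$;
\item[(iii)] $f(\emptyset,1)$ is represented by a word beginning with $ad$.
\end{itemize}
\end{lemma}

\pf We compute in $N$ and write $u^g=g^{-1}ug$ for invertible $g$. Thus
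$s_i^a=s_{i+1}$ and $s_1=s$. We claim that for all $i\ge1$
\begin{equation}\label{eq:ind}
s_i^b=s_{i+1}\qquad\text{and}\qquad s_is_{-1}=s_{-1}s_i.
\end{equation}
For $i=1$ this follows from (I3) and (I5). Assume it for $i$. Conjugating the
second equation by $b$ shows that $s_{i+1}$ commutes with $s_{-1}^b=s_{-1}$.
Conjugating it by $a^2$ shows that $s_{i+2}$ commutes with $s$. So by (I2)
\[
s_{i+1}^b=s_i^{ab}=s_i^{bas}=s_{i+1}^{as}=s_{i+2}^{s}=s_{i+2},
\]
which proves (\ref{eq:ind}). In particular $s_i=\bar b^{\,i-1}sb^{i-1}$ for
$i\ge1$, and these elements commute with $d_0$ by (I5).

Conjugating (I1), (I4) and (\ref{eq:ind}) by powers of $a$ gives $s_i^2=e$,
$s_is_{i+1}s_i=s_{i+1}s_is_{i+1}$, and $s_is_j=s_js_i$ for $|i-j|\ge2$. These
are the Moore--Coxeter defining relations of the symmetric group. So
$(i\;\,i{+}1)\mapsto s_i$, for $0\le i<n$, extends to a homomorphism from the
permutations of $X$ to $N$. We write $\sigma$ also for the image of $\sigma$.

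The stabilizer of $0$ is generated by $s_1,\ldots,s_{n-1}$ and so commutes with
$d_0$. Hence $d_x:=d_0^{\sigma}$, where $0\sigma=x$, does not depend on the
choice of $\sigma$, and $d_x^{\tau}=d_{x\tau}$. By (I6), every $d_x$ is
idempotent, $d_1=d$, and $d_0$ commutes with $d_1$. Every pair of distinct
points is the image of $(0,1)$ under a permutation, so all the $d_x$ commute.
It follows that
\[
f(D,\sigma)=\Bigl(\,\prod_{x\in X\setminus D}d_x\Bigr)\,\sigma
\]
is a homomorphism. Each $d_x$ is a conjugate of $d$, so $d_x\Rightarrow e$.
This gives~(i). For $x\ge1$, the element $d_x$ is a conjugate of $d$ by a
product of $s_1,\ldots,s_{n-1}$, which is a word in $b,\bar b,s$. This
gives~(ii). Finally $f(\emptyset,1)=d_0d_1\cdots d_n$ and $d_0=ad\bar a$, which
gives~(iii). \eop

\subsection{Proof of Theorem~\ref{th:main}}

Consider deterministic two-counter machines that start at a location $\ell_0$
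with zero counters and have two halting locations, $\mathit{yes}$ and
$\mathit{no}$, entered only with zero counters. By Minsky's simulation of
Turing machines~\cite{Min}, there are inseparable sets $A,B$ and a computable
sequence of such machines in which the $n$-th halts at $\mathit{no}$ for
$n\in A$ and at $\mathit{yes}$ for $n\in B$.

Given a machine $C$, let $\Delta$ consist of its locations and the symbols
$c_k,\bar c_k,z_k$ for $k=1,2$. Take the following \emph{productions} over
$\Delta$:

\begin{itemize}
\item $uv\to vu$ and $vu\to uv$ for $u\in\{c_1,\bar c_1,z_1\}$ and
$v\in\{c_2,\bar c_2,z_2\}$;
\item $\ell\to c_k\ell'\bar c_k$, if $\ell$ increments counter $k$ and goes to
$\ell'$;
\item $c_k\ell\bar c_k\to\ell'$ and $z_k\ell\to z_k\ell''$, if $\ell$
decrements counter $k$ and goes to $\ell'$ when that counter is positive, and
goes to $\ell''$ when it is zero.
\end{itemize}

\noindent
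Put $\alpha=z_1z_2\ell_0$ and $\omega=z_1z_2\,\mathit{yes}$. Let $\pi$ be a new
symbol. The \emph{padded productions} are obtained by padding the shorter side
of each production with $\pi$, and adding $u\pi\to\pi u$ and $\pi u\to u\pi$
for $u\in\Delta$. Now regard the symbols of $\Delta\cup\{\pi\}$ as first-order
variables. Let $\theta_C$ be the existential closure of
\[
\begin{array}{rl}
\forall x\forall y\,\Bigl[ &
\displaystyle\bigwedge_{l\to r}\bigl(R(xly)\rightarrow R(xry)\bigr)
\;\land\;\bigl(\In(x)\rightarrow\In(x\pi)\bigr)\\
& \land\;\bigl(\In(x)\rightarrow R(x\alpha)\bigr)\;\land\;\neg R(\omega y)
\;\Bigr],
\end{array}
\]
where $l\to r$ ranges over the padded productions. By
subsection~\ref{sec:pre}, the theorem follows from the next two lemmas.

\begin{lemma}\label{lem:yes}
If $C$ halts at $\mathit{yes}$, then $\theta_C$ is false in every model of
$\Theta_0$.
\end{lemma}

\pf Represent the configuration $(\ell,i,j)$ by the word
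$z_1z_2\,c_1^ic_2^j\,\ell\,\bar c_2^{\,j}\bar c_1^{\,i}$. Each step of $C$ is
simulated by its production together with commutations. So $\alpha$ rewrites to
$\omega$, and for some $k$ the padded productions rewrite $\pi^k\alpha$ to
$\omega\pi^k$. Suppose $\theta_C$ has witnesses. From $\In(e)$ and the second
conjunct we get $\In(\pi^k)$. The third gives $R(\pi^k\alpha)$, and the first
then gives $R(\omega\pi^k)$. This contradicts the fourth. \eop

\begin{lemma}\label{lem:no}
If $C$ halts at $\mathit{no}$, then $\theta_C$ is true in every model of
$\Theta_0$.
\end{lemma}

\pf Let $t\ge2$ exceed all counter values in the run. Let
$X=\{0,\ldots,t-1\}^2$, numbered so that the origin is $0$. Let
$X_\ell\subseteq X$ be the set of counter values with which the run visits
$\ell$. Let $\sigma_k$ add $1$ modulo $t$ to coordinate $k$. Define a
homomorphism $g:(\Delta\cup\{\pi\})^*\to W_X$ by
\[
\begin{array}{c}
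g(c_k)=(\{p\mid p_k\ne t-1\},\sigma_k),\qquad
g(\bar c_k)=(X,\sigma_k^{-1}),\\[2pt]
g(z_k)=(\{p\mid p_k=0\},1),\qquad g(\ell)=(X_\ell,1),\qquad g(\pi)=(X,1).
\end{array}
\]
We claim that $g(l)\le g(r)$ for every padded production $l\to r$. The element
$g(\pi)$ is the unit. Symbols with different indices concern different
coordinates, so their images commute. Further,
\[
g(c_k\ell\bar c_k)=(\{p\mid p_k\ne t-1,\ p\sigma_k\in X_\ell\},1).
\]
So the remaining inequalities say that whenever the run contains a
configuration, it contains its successor under the instruction concerned. This
proves the claim. Also $g(\alpha)=(\{0\},1)$, and $g(\omega)=(\emptyset,1)$
because $\mathit{yes}$ is never visited.

For each symbol $u$ choose a word $w_u$ representing $f(g(u))$, with $f$ from
Lemma~\ref{lem:table} and with $w_\pi$ empty. For large $m$, give the variable
$u$ the value of the ground term $\psi(u)=w_u\#^{m-|w_u|}$, and extend $\psi$
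to words. By Lemmas~\ref{lem:table} and~\ref{lem:pad}, for all sufficiently
large $m$ the local rules rewrite

\begin{itemize}
\item $\psi(l)$ to $\psi(r)$, for each padded production $l\to r$ (both words
have length $m|l|$);
\item some word of $J^*$ to $\psi(\alpha)$;
\item $\psi(\omega)$ to some word beginning with $ad$.
\end{itemize}

\noindent
Whenever $v$ rewrites to $v'$ by local rules, $\Theta_0$ implies
$\forall x\forall y\,(R(xvy)\rightarrow R(xv'y))$. This gives the first
conjunct of $\theta_C$. The second holds since $\psi(\pi)=\#^m$ and $\#\in J$.
The third holds since $\In(x)$ implies $R(xw)$ for all $w\in J^*$. The fourth
follows from the clause $\neg R(ady)$. \eop

\subsection{Regular model checking}

The encoding of~\cite[Sect.~5.1]{L10} starts from automata for the initial and
bad sets and a transducer for the steps. It has an associative product and
predicates $T^{(3)}(p,x,p')$ and $T^{(4)}(p,x,y,p')$ for the runs of the
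automata and of the transducer. These predicates contain the transitions and
are closed under composition. Accepting runs imply $\mathit{Init}(x)$,
$\mathit{Bad}(x)$ and $\mathit{Trans}(x,y)$, respectively. In a countermodel,
$R$ contains $\mathit{Init}$, is closed under $\mathit{Trans}$, and is disjoint
from $\mathit{Bad}$.

\begin{theorem}\label{th:rmc}
Present $\mathcal H$ by any finite automata and any letter-to-letter
transducer. The conclusions of Theorem~\ref{th:main} hold for every
countermodel of the resulting encoding.
\end{theorem}

\pf Let the \emph{profile} $h(w)$ of $w\in\Sigma^+$ be the set of pairs of
states joined by a run on $w$ in one of the automata, or by a run on $(w,w)$ in
the transducer. Profiles form a finite semigroup under composition.

Given a countermodel $\gM$, take all pairs $(m,\eta)$ where $m\in\gM$, $\eta$
is a profile, and for every $(p,p')\in\eta$ the corresponding atom
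$T^{(3)}(p,m,p')$ or $T^{(4)}(p,m,m,p')$ holds. These pairs are closed under
componentwise product. They include $(c,h(c))$ for $c\in\Sigma$, which we use
to interpret $c$. Let $R(m,\eta)$ mean $R(m)$, and let $\In(m,\eta)$ mean
$\eta\in h(J^+)$. Adjoin a new unit satisfying both predicates, and call the
result $\gM'$.

Then $\gM'\models\Theta_0$. To check a local rule $l\to r$ in the context
$(x,h(u))$, $(y,h(v))$, cut an accepting run of the transducer on $(ulv,urv)$
into its three parts. The outer parts yield $T^{(4)}$-atoms for $(x,x)$ and
$(y,y)$, and the middle part yields one for $(l,r)$. Composing them gives
$\mathit{Trans}(xly,xry)$. If a context is the unit, omit that part. In the same
way $\In(m,\eta)$ implies $\mathit{Init}(m)$, and every element of the form
$ady$ has its first component in $\mathit{Bad}$. The other clauses are
immediate.

The structure $\gM'$ is defined in $\gM$ without quantifiers, uniformly in
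$\gM$, with finitely many cases for each variable. So $\theta_C$ translates
effectively into an $\exists\forall$-sentence about $\gM$, and
Lemmas~\ref{lem:yes} and~\ref{lem:no} apply to the translations. \eop

\subsection{The role of associativity}\label{sec:cut}

Associativity makes every factor of a configuration an element of the model,
and $\theta_C$ quantifies over such elements. A system like $\mathcal H$, with
guards on the left context and a bad prefix, can also be encoded using only
prefixes and suffixes. This \emph{cut encoding} has two sorts. Prefixes have a
constant $e$ and unary functions $x\mapsto xc$. Suffixes have a constant $e'$
and unary functions $y\mapsto cy$. The clauses are (E1) on prefixes and
\[
\begin{array}{c}
R(xc,y)\leftrightarrow R(x,cy),\qquad \In(x)\rightarrow R(x,e'),\\[2pt]
R(x,ly)\land\gamma(x)\rightarrow R(x,ry),\qquad \neg R(e,ady),
\end{array}
\]
with clauses of the third kind for all rules $l\to r$ and their guards. If $uv$
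is reachable then $R(u,v)$ is derivable, so a model again proves safety.

For finite models nothing is gained or lost. In a finite model of the cut
encoding the prefixes form a finite automaton, so $\{w\mid R(w,e')\}$ is a
regular inductive invariant and Theorem~\ref{th:parikh} applies. Conversely, a
monoid countermodel gives a model of the cut encoding by reading $R(x,y)$ as
$R(xy)$. For infinite models the two encodings differ.

\begin{proposition}
The cut encoding of $\mathcal H$ has a Presburger countermodel.
\end{proposition}

\pf Let both sorts be $Y\cup\{\bot\}$, where $\bot$ stands for ``undefined''
and is fixed by all functions. Put $e=e'=0$. Let $xc$ be $x\cdot c$, and let
$cy$ be the preimage of $y$ under $c$. Let $R(x,y)$ mean $x=y\ne\bot$. Then
$R(x,wy)$ holds iff $x\cdot w=y\ne\bot$. Interpret each auxiliary $P$ by
$\{0\cdot w\mid\gS\models P(w)\}$. This is the set of configurations that a
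one-counter automaton reaches on a regular set of inputs, so it is ultimately
periodic on each ray. The clauses now follow from the facts listed in the first
paragraph of the proof of Proposition~\ref{prop:reach}. \eop

\section{Related work}\label{sec:rel}

The encodings, and the construction of finite countermodels from regular
invariants, are due to Lisitsa~\cite{L10}; see also~\cite{L13,LN}. In Theorem~2
of~\cite{L10} the regular set must be understood to be inductive. Otherwise the
complement of the bad set would qualify for every safe system, contrary to
Theorem~\ref{th:rmc}. Non-regular sets of configurations were brought into
symbolic model checking by Fisman and Pnueli~\cite{FP}, among others.

Requirements on representations of infinite models are discussed by Ferm\"uller
and Leitsch~\cite{FL} and in the book~\cite{CLP}. Peltier~\cite{Pel} builds
models represented by tree automata. Elad, Padon and Shoham~\cite{EPS} find
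infinite countermodels of verification conditions in the form of symbolic
structures over linear arithmetic. Elad and Shoham~\cite{ES} allow other base
theories and identify fragments in which every satisfiable formula has a
symbolic model. Theorems~\ref{th:array}--\ref{th:rmc} show that no decidable
base theory gives that property for the encodings of~\cite{L10}. They do not
exclude certificates that come without a decision procedure for the model, such
as saturated clause sets~\cite{JRS}.

Finite consistent theories without decidable models are the finitely
axiomatized essentially undecidable theories of Tarski, Mostowski and
Robinson~\cite{TMR}, and inseparability is a standard way to obtain them.
Lemmas~\ref{lem:yes} and~\ref{lem:no} follow the scheme of Gurevich's theorem
on the word problem for finite semigroups~\cite{Gur,GL}: one outcome of a
machine gives a derivation, and the other gives a finite model. The
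permutations $a$ and $b$ generate Houghton's group $H_3$~\cite{Hou}. The
identities not involving $d$ are a variant of its known finite
presentation~\cite{Joh}. The gluing in Theorem~\ref{th:clause} follows the
usual idea of building an existentially closed model. What we add, and have not
found in earlier work, is that essential undecidability arises from a safety
problem with a one-counter invariant, and that for balanced encodings it can
never be caused by universal sentences alone.

\section{Conclusion}\label{sec:con}

Infinite countermodels verify systems that finite ones cannot, as Peterson's
protocol shows. Every safe balanced encoding has a countermodel in which clauses
can be evaluated. Representations with a decidable first-order theory, however,
all fail on one fixed system with a one-counter reachable set. For that system
the failure is caused by the encoding, so a choice that is immaterial for finite
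model finding can decide whether infinite model building succeeds.

We leave two questions open. Theorem~\ref{th:clause} does not cover the
transducer encoding, because the Makanin--Schulz theorem does not allow
transducer constraints. We also do not know which non-regular invariants can be
turned into decidable countermodels of the cut encoding.

\end{document}
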